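\documentclass[fleqn,12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Measure for measure:\\ Roughness and long memory in volatility\\ without a parametric model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the dependence structure of log-variance assuming only that it is a sum of independent Gaussian Ornstein-Uhlenbeck factors, possibly infinitely many, observed with or without error. This class contains rough fractional Brownian motion, the rough Cauchy class and the Gaussian multi-factor models. Maximizing a frequency-domain composite likelihood over the whole class is a convex problem with no tuning parameter. We prove that the maximizer is asymptotically minimax, including the constant. With $n$ observations, its worst-case mean squared error for the log-spectrum is asymptotic to $(\log n)^2/(\pi^2n)$, and no estimator does better. We also show that the minimax cumulative loss of density forecasts is asymptotic to $(\log n)^3/(12\pi^2)$. A single fit recovers the scaling exponent of volatility across time scales, and with it both the roughness index and the degree of long memory.

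\bigskip\noindent\textbf{JEL Classification}: C14; C22; C58.

\medskip\noindent\textbf{Keywords}: Composite likelihood; complete monotonicity; long memory; minimax risk; nonparametric maximum likelihood; roughness.
\end{abstract}

\section{Introduction}

Volatility has been described by two power laws. At long horizons its autocorrelation decays slowly, which points to long memory \citep{CR98,ABDL03}. At short horizons its increments scale like those of a fractional Brownian motion (fBm) with a small Hurst exponent \citep{GJR18}. \citet{BCC24} argue that a model should have room for both. They fit the Cauchy class of \citet{GS04} by composite likelihood and find both features in cryptocurrency data. Other specifications with two exponents are studied by \citet{BLP22} and \citet{It26}.

Such evidence is conditional on a formula that joins the short end of the autocorrelation function (ACF) to the long end. In the Cauchy class, the memory parameter also sets the size of the initial drop in the ACF, so it can be estimated from short lags. It describes the long lags only if the formula is right. Efficient likelihood theory for Gaussian processes \citep{Da89,TYZ25} likewise starts from a given parametric family. To let each time scale speak for itself, one has to give up the formula. The question is how much precision this costs.

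In this paper, we determine the cost exactly to first order and find that it is only logarithmic. We treat log-variance as a superposition of Ornstein-Uhlenbeck (OU) factors and leave the distribution of their mean reversion speeds unrestricted. We then maximize a Whittle-type composite likelihood over all such superpositions, with no penalty, bandwidth or bound on the number of factors. The worst-case risk of the maximizer equals that of an efficient estimator in a model with
\begin{equation}\label{eq:dim}
\frac{(\log n)^2}{2\pi^2}
\end{equation}
parameters, and no procedure improves on it. The bound is uniform in the roughness, the memory, the sampling frequency and the size of the measurement error. It has no break at any degree of persistence, nor at the boundary of stationarity.

Superposition is a classical source of long memory \citep{Gr80,BN01}. It also underlies the Markovian approximations of \citet{AE19}, \citet{SMR19} and \citet{BB23}. \citet{So26} shows that the number of states needed to forecast a known long memory process to accuracy $\tau$ is of order $\log^2(1/\tau)$. These papers approximate a given law, while ours is unknown. The closest statistical work is \citet{BS23}, who project the sample ACF of a reversible Markov chain on the mixtures of geometric sequences. They prove consistency under a spectral gap, which excludes long memory. \citet{AS11} assume only that the spectral density is monotone and obtain cube-root rates. For mixtures with independent data, nonparametric maximum likelihood is known to come within logarithmic factors of the parametric rate \citep[e.g.,][]{PW20}. Exact minimax constants for analytic functions are attained by linear smoothers tuned to the class \citep{GLT96}. We are not aware of an earlier minimax rate for the class studied here, or of an exact constant.

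Section \ref{sec:theory} presents the class, the estimator and the main theorems. Section \ref{sec:sv} turns to volatility models and to the estimation of roughness and memory. Section \ref{sec:end} concludes. The proofs are in the appendix.

\section{Theoretical framework}\label{sec:theory}

\subsection{Superpositions of Ornstein-Uhlenbeck processes}

\begin{assumption}\label{as:Y}
$Y=(Y_t)_{t\ge0}$ is a Gaussian process with centered stationary increments and variogram
\begin{equation}\label{eq:vario}
v(h)=\E(Y_{t+h}-Y_t)^2=\int_{[0,\infty)}\frac{1-e^{-\kappa h}}{\kappa}\,\Pi(\dd\kappa),
\end{equation}
where $\Pi\neq0$ is a measure with $\int(1+\kappa)^{-1}\Pi(\dd\kappa)<\infty$, and the integrand is $h$ at $\kappa=0$.
\end{assumption}

An atom of $\Pi$ at $\kappa>0$ is an OU factor with mean reversion $\kappa$, and an atom at zero is a Brownian motion. Equivalently, $v$ is a Bernstein function. A stationary Gaussian process with a continuous, nonconstant, completely monotone ACF satisfies the assumption.

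\begin{assumption}\label{as:Z}
We observe $Z_i=Y_{i\Delta}+\varepsilon_i$ for $i=0,\dots,n$, where $\Delta>0$. The errors either vanish, or they are i.i.d., independent of $Y$, and have a log-concave density with variance $\sigma^2$.
\end{assumption}

The measure $\Pi$ and the error law are unknown. Both may depend on $n$, as may $\Delta$. We work with the increments $X_i=Z_i-Z_{i-1}$, which removes the mean. Define their spectral density $f$ by $\E X_iX_{i+k}=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm{i}k\omega}f(\omega)\dd\omega$. With $z=\sin(\omega/2)$, the formula for the AR(1) spectrum gives
\begin{equation}\label{eq:f}
f(\omega)=\int\frac{\sinh(\kappa\Delta)}{\kappa}\,\frac{z^2}{\sinh^2(\kappa\Delta/2)+z^2}\,\Pi(\dd\kappa)+4\sigma^2z^2 .
\end{equation}
Hence $f$ belongs to the class $\F$ of functions on $(0,\pi]$ of the form
\begin{equation}\label{eq:F}
f(\omega)=F(\sin(\omega/2)),\qquad F(z)=\int_{[0,\infty]}\frac{(1+a^2)z^2}{a^2+z^2}\,\rho(\dd a),
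\end{equation}
where $\rho\ne0$ is a finite measure and the integrand is $z^2$ at $a=\infty$. The class does not depend on $\Delta$. We write $P_f$ for the centered Gaussian law of $(X_1,\dots,X_n)$ with spectral density $f$.

\subsection{Nonparametric composite likelihood}

For $j=1,\dots,n$, put
\begin{equation*}
\omega_j=\frac{\pi j}{n+1},\qquad c_j=\sqrt{\frac{2}{n+1}}\sum_{i=1}^nX_i\sin(i\omega_j).
\end{equation*}
One fast Fourier transform delivers all the $c_j$. The variance of $c_j$ is $f(\omega_j)$ up to a relative error of at most $1/j$ (Lemma \ref{lem:cov}). Multiplying the corresponding Gaussian marginal densities gives a composite likelihood in the manner of \citet{Wh53}:
\begin{equation}\label{eq:cl}
cl(g)=-\frac12\sum_{j=1}^n\Big(\log g(\omega_j)+\frac{c_j^2}{g(\omega_j)}\Big),\qquad \hat f\in\underset{g\in\F}{\arg\max}\ cl(g).
\end{equation}

\begin{lemma}\label{lem:convex}
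Both $\F$ and $\{1/g:g\in\F\}$ are convex cones, and $cl$ is concave in $1/g$. Almost surely, a maximizer exists and its values at $\omega_1,\dots,\omega_n$ are unique.
\end{lemma}

The results below hold for every maximizer.

\subsection{Asymptotic theory}

We measure relative errors, giving all frequencies the same weight:
\begin{equation*}
D(g,f)=\sum_{j=1}^n\Big(\log\frac{g(\omega_j)}{f(\omega_j)}\Big)^2,\qquad
J(g,f)=\sum_{j=1}^n\Big(\frac{g(\omega_j)}{f(\omega_j)}+\frac{f(\omega_j)}{g(\omega_j)}-2\Big).
\end{equation*}
Thus $D/n$ is the average squared error of the log-spectrum, and $J/2$ is the symmetrized Kullback-Leibler divergence associated with \eqref{eq:cl}. We always have $D\le J$.

\begin{theorem}\label{th:upper}
There are absolute constants $C$ and $n_0$ such that, under Assumptions \ref{as:Y} -- \ref{as:Z} and for $n\ge n_0$,
\begin{equation*}
\E\,J(\hat f,f)\le\frac{(\log n)^2}{\pi^2}+C(\log n)^{7/4}.
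\end{equation*}
Moreover, $J(\hat f,f)$ exceeds the right-hand side with probability at most $C(\log n)^{-1/2}$.
\end{theorem}

The next result shows that the leading term is the best possible.

\begin{theorem}\label{th:lower}
For every $\epsilon>0$, as $n\to\infty$,
\begin{equation*}
\inf_{\tilde f}\sup_{f\in\F}P_f\Big(D(\tilde f,f)>(1-\epsilon)\frac{(\log n)^2}{\pi^2}\Big)\longrightarrow1,
\end{equation*}
where the infimum is over all positive estimators based on $X_1,\dots,X_n$. Consequently, the minimax risk over $\F$ is $(1+o(1))(\log n)^2/\pi^2$ for both $D$ and $J$, and $\hat f$ attains it.
\end{theorem}

In a regular Gaussian model with $p$ parameters, the loss $D$ of an efficient estimator is asymptotically $2\chi^2_p$. This explains the reading of \eqref{eq:dim} as a number of parameters. The expression equals 5.3 for the 27{,}336 two-hour observations in \citet{BCC24}, and 13.6 for their largest sample of 13 million. These figures are only indicative, because our remainder terms are not small at such sample sizes.

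By Theorem \ref{th:upper}, the set $\{g\in\F:D(\hat f,g)\le(1+\epsilon)(\log n)^2/\pi^2\}$ covers $f$ with probability tending to one, uniformly over the class. By Theorem \ref{th:lower}, if $1+\epsilon$ is replaced with $1-\epsilon$, the worst-case coverage tends to zero however the center is chosen.

To speak about individual time scales, define the local scaling exponent
\begin{equation*}
s(\omega)=\frac{\dd\log f(\omega)}{\dd\log\omega}\in[0,2],
\end{equation*}
and let $\hat s$ be its counterpart for $\hat f$.

\begin{theorem}\label{th:band}
Under the conditions of Theorem \ref{th:upper}, with probability at least $1-C(\log n)^{-1/2}$,
\begin{equation*}
\Big|\log\frac{\hat f(\omega)}{f(\omega)}\Big|\le C\frac{(\log n)^{3/2}}{\sqrt{n\omega}}
\quad\text{and}\quad
|\hat s(\omega)-s(\omega)|\le C\frac{(\log n)^{5/2}}{\sqrt{n\omega}}
\quad\text{for all }\omega\in(0,\pi].
\end{equation*}
\end{theorem}

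A frequency $\lambda$ in calendar time corresponds to $\omega=\lambda\Delta$. Then $n\omega=T\lambda$, where $T=n\Delta$ is the span. Up to logarithms, the error at each scale is therefore the inverse square root of the number of cycles in the sample. There is no smoothing bias to balance against it.

Our last theorem concerns forecasting. A rule for one-step density forecasts is the same thing as a joint density $q$ for $(X_1,\dots,X_n)$. We compare its logarithmic score with that of the density $p_f$ of $P_f$. An unbounded scale would make the worst-case loss infinite, so we put $\F_n=\{f\in\F:n^{-3}\le f(\pi)\le n^3\}$.

\begin{theorem}\label{th:regret}
As $n\to\infty$,
\begin{equation*}
\inf_q\sup_{f\in\F_n}\E_f\sum_{i=1}^n\log\frac{p_f(X_i\mid X_1,\dots,X_{i-1})}{q(X_i\mid X_1,\dots,X_{i-1})}=(1+o(1))\frac{(\log n)^3}{12\pi^2}.
\end{equation*}
\end{theorem}

The corresponding loss in a regular model with $p$ parameters is $(p/2)\log n$ \citep{Ri86}. Within $\F_n$, even exact knowledge of the roughness, the memory and everything in between improves the expected score on that of the minimax rule by only $O((\log n)^3/n)$ per observation.

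\begin{remark}
Two facts drive the proofs. First, the ratio of two members of $\F$ is analytic in a strip of width $\pi$ as a function of $\log z$. Determining it to the statistical precision $(nz)^{-1/2}$ takes $\log(nz)/\pi^2$ values per unit of $\log z$, and this integrates to \eqref{eq:dim}. Second, Lemma \ref{lem:convex} yields two different first-order conditions. One bounds $J$ by a linear form in the $c_j^2$. The other controls the lowest frequencies, where a quadratic approximation to the likelihood fails.

The placement of interpolation nodes follows the rational approximation theory of \citet{Ne64} and \citet{Ga76}. The use of Blaschke products to bound widths is as in \citet{FM80}, and the passage from entropy to forecast loss is as in \citet{YB99}.
\end{remark}

\section{Implications for stochastic volatility}\label{sec:sv}

Let $Y$ be the log-spot variance. Suppose that the price has no drift, and that its variance is constant within each sampling interval and independent of the Brownian motion driving it. Then the log-realized variance from $m$ returns equals $Y$ plus a constant and an independent $\log\chi^2_m$ error. This error is log-concave, so Assumption \ref{as:Z} holds, even for $m=1$.

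\subsection{Models in the class}

The fBm with $H<1/2$ has $\Pi(\dd\kappa)\propto\kappa^{-2H}\dd\kappa$. The Cauchy ACF $(1+h^{2\alpha+1})^{-\beta/(2\alpha+1)}$ is completely monotone for $\alpha\in(-1/2,0]$ and every $\beta>0$, because it is a completely monotone function of a Bernstein function. So is the ACF of a Brownian moving average with a completely monotone kernel, such as the rough gamma kernel in \citet{BLP22}. Independent sums of these processes and of OU factors also satisfy Assumption \ref{as:Y}.

For the Cauchy class with $\beta<1/2$, the parametric composite likelihood estimator of \citet{BCC24} converges at rate $n^{-\beta}$, and their estimates of $\beta$ for realized variance are close to $1/4$. By Theorem \ref{th:upper}, the root mean squared error of $\log\hat f$ is $O(n^{-1/2}\log n)$ for the same process, although $\hat f$ does not use the Cauchy formula.

\subsection{Roughness and memory}

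We say that $Y$ has roughness index $\alpha$ if $v$ is regularly varying at zero with index $2\alpha+1$. A stationary $Y$ has long memory of degree $\beta\in(0,1)$ if its ACF is regularly varying at infinity with index $-\beta$. Both numbers can be read off the fitted curve $\hat s$:
\begin{equation*}
\hat\alpha=-\tfrac12\,\hat s(\Delta^{2/3}),\qquad\hat\beta=\hat s(\Delta T^{-1/3})-1 .
\end{equation*}

\begin{corollary}\label{cor}
Let Assumptions \ref{as:Y} -- \ref{as:Z} hold with $\Pi$ fixed, $\sigma^2$ bounded, $T\ge1$ and $\Delta\to0$.
\begin{enumerate}
\item If $Y$ has roughness index $\alpha\in(-1/2,0]$, then $\hat\alpha\overset{\PP}{\longrightarrow}\alpha$.
\item Suppose that $Y$ is stationary and $T/(\log n)^8\to\infty$. If $Y$ has long memory of degree $\beta$, then $\hat\beta\overset{\PP}{\longrightarrow}\beta$. If its ACF is integrable, then $\hat\beta\overset{\PP}{\longrightarrow}1$.
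\end{enumerate}
\end{corollary}

Roughness thus appears as an exponent in $(0,1)$ at high frequencies, and long memory as an exponent in $(1,2)$ at low frequencies. No formula links the two, and the variance of the measurement error need not be known.

\section{Conclusion}\label{sec:end}

Roughness and long memory can be estimated together without choosing a model for the ACF. Over all superpositions of OU processes, an unpenalized composite likelihood is concave in the reciprocal spectrum, and its maximizer attains the exact asymptotic minimax risk.

The class has limits. It excludes smooth processes with $\alpha>0$. It also excludes the stationary fractional OU process with $H\ne1/2$, although for $H<1/2$ it contains the limit of vanishing mean reversion, toward which the estimates in \citet{BCC24} point. Our error model ignores leverage and the variation of volatility within a sampling interval. Finally, the results are asymptotic, and the finite sample behavior of the estimator remains to be studied.

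\appendix

\section{Mathematical proofs}

Throughout, $L=\log n$, $n$ is large, and $c,C$ are positive absolute constants that may change from line to line. A function of $\omega$, or of $z=\sin(\omega/2)$, is identified with its vector of values at $\omega_j$, or at $z_j=\sin(\omega_j/2)$. Products of vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm. Note that $j\le(n+1)z_j\le\pi j/2$. We often use the even function
\begin{equation*}
K(t)=-\log\tanh(|t|/2)=2\sum_{k\text{ odd}}\frac{e^{-k|t|}}{k},\qquad\int_\R K(t)\dd t=\frac{\pi^2}{2},
\end{equation*}
which decreases in $|t|$ and satisfies $|a-b|/(a+b)=\exp(-K(\log(a/b)))$ for $a,b>0$.

For $F$ in \eqref{eq:F}, $F(z)$ is nondecreasing and $F(z)/z^2$ is nonincreasing on $(0,\infty)$. Hence
\begin{equation}\label{eq:lip}
\text{for $f,g\in\F$, the function $\log(f/g)$ is 2-Lipschitz in $\log z$ and in $\log\omega$.}
\end{equation}
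Moreover, $F$ is analytic in $\re z>0$. For $z=re^{\mathrm{i}\theta}$ in this half-plane, $(a^2+r^2)\cos\theta\le|a^2+z^2|\le a^2+r^2$ and $\re\{z/(a^2+z^2)\}=r\cos\theta\,(a^2+r^2)/|a^2+z^2|^2$. Integrating against $\rho$ gives
\begin{equation}\label{eq:sector}
\re\{F(z)/z\}>0,\qquad F(r)\cos\theta\le|F(z)|\le F(r)/\cos\theta .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Clearly, $\F$ is a convex cone. The functions $x\mapsto F(\sqrt x)$ are exactly the nonzero complete Bernstein functions. Their reciprocals are exactly the nonzero Stieltjes functions \citep[Theorem 7.3]{SSV12}. That is, $1/F$ ranges over the functions $\int_{[0,\infty]}(1+a^2)(a^2+z^2)^{-1}\rho'(\dd a)$ with $\rho'\neq0$ finite, which form a convex cone.

The vectors $p=1/g$, together with the origin, thus form the convex cone generated by a compact curve in $(0,\infty)^n$. This cone is closed. Almost surely all $c_j\ne0$, and then $\sum_j(c_j^2p_j-\log p_j)$ is strictly convex with compact sublevel sets in $(0,\infty)^n$.
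\end{proof}

\subsection{The risk of the estimator}

Put $\xi_j=c_j/\sqrt{f(\omega_j)}$ and $w_j=\xi_j^2-1$, and let $\Gamma$ be the covariance matrix of $\xi$.

\begin{lemma}\label{lem:cov}
$I-\Gamma$ is positive semidefinite, $\Gamma_{jj}\ge1-1/j$, and $\det\Gamma\ge n^{-C}$.
\end{lemma}

\begin{proof}
Let $\Sigma(f)$ be the covariance matrix of $X$. The matrix $\Lambda=\Sigma(z^2)$ is tridiagonal with entries $-\frac14,\frac12,-\frac14$. The sine transform is orthogonal and diagonalizes it, with eigenvalues $z_j^2$. Written in terms of the covariance matrix of $(c_j)$, the first two claims are linear in $f$. They are trivial for $f=1$ and $f=z^2$, so it suffices to treat $f=z^2/(a^2+z^2)$ with $0<a<\infty$.

Let $U$ be the Gaussian AR(1) process with spectral density $1/(a^2+z^2)$, whose variance is $(a^4+a^2)^{-1/2}\le1/a$. Given $(U_0,U_{n+1})$, the vector $(U_1,\dots,U_n)$ has covariance $(a^2+\Lambda)^{-1}$ and mean $\mu=(a^2+\Lambda)^{-1}(U_0e_1+U_{n+1}e_n)/4$. Since $f=1-a^2/(a^2+z^2)$,
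\begin{equation*}
\Sigma(f)=\Lambda(a^2+\Lambda)^{-1}-a^2\operatorname{cov}(\mu),
\end{equation*}
which proves the first claim. The $j$th sine coefficient of $\mu$ is
\begin{equation*}
\sqrt{\frac2{n+1}}\,\frac{(U_0\pm U_{n+1})\sin\omega_j}{4(a^2+z_j^2)} .
\end{equation*}
As $\sin\omega_j\le2z_j$, we get $1-\Gamma_{jj}\le2a/\{(n+1)(a^2+z_j^2)\}\le1/\{(n+1)z_j\}\le1/j$.

For the determinant, take any $f\in\F$ and scale it so that $f(\pi)=1$. Then $z^2\le f\le1$. The Szeg\H{o}-Kolmogorov formula bounds each finite-past prediction variance from below, so $\log\det\Sigma(f)\ge(n/\pi)\int_0^\pi\log f$. Since $f$ is nondecreasing,
\begin{equation*}
\sum_j\log f(\omega_j)\le\frac{n+1}{\pi}\int_{\omega_1}^\pi\log f\le\frac n\pi\int_0^\pi\log f+CL .
\end{equation*}
The claim follows from $\det\Gamma=\det\Sigma(f)/\prod_jf(\omega_j)$.
\end{proof}

Let $B_r=\{2^r+1,\dots,2^{r+1}\}$ for $r\ge5$ with $2^{r+1}\le n$, and put $\zeta=1+\max_r(\sum_{j\in B_r}\xi_j^2)^{-1}$.

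\begin{lemma}\label{lem:noise}
We have $\E\max_j\xi_j^2\le CL$ and $\PP(\zeta>t)\le Ct^{-15}$. For an orthogonal projection $P$ of rank $k$ and every $p\ge1$,
\begin{equation*}
\E\|Pw\|^2\le2k+C,\qquad\var\|Pw\|\le CL,\qquad\E\|Pw\|^{2p}\le C_p(k+1)^p .
\end{equation*}
\end{lemma}

\begin{proof}
Write $\xi=A\eta$, where $\eta$ has independent coordinates: standard normals and the $n+1$ standardized errors, if any. By Lemma \ref{lem:cov}, $A$ has operator norm at most one. Summation by parts shows that the coefficient of $\varepsilon_i$ in $c_j$ is $-2z_j\sqrt{2/(n+1)}\cos((i+\frac12)\omega_j)$. As $f\ge4\sigma^2z^2$, the columns of $A$ that belong to errors satisfy $A_{ji}^2\le2/(n+1)$.

We use four facts about independent, standardized, log-concave variables.
\begin{enumerate}
\item[(i)] They have uniformly bounded densities and uniformly exponential tails.
\item[(ii)] $\var\Phi(\eta)\le12\,\E\|\nabla\Phi(\eta)\|^2$ for locally Lipschitz $\Phi$, by \citet{Bo99} and tensorization.
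\item[(iii)] $\E|\Phi(\eta)|^p\le C_p(\E|\Phi(\eta)|)^p$ for polynomials $\Phi$ of degree at most four \citep{CW01}.
\item[(iv)] An orthogonal projection of $\eta$ on an $l$-dimensional subspace has a density bounded by $C^l$ \citep[Theorem 1.1]{RV15}.
\end{enumerate}

By (i) and Bernstein's inequality, $\PP(|\xi_j|>x)\le2\exp(-c\min(x^2,x\sqrt n))$, which bounds the maximum. The submatrix of $I-\Gamma$ on $B_r$ has trace at most one, so that of $\Gamma$ has at most one eigenvalue below $1/2$. Thus $2\sum_{B_r}\xi_j^2$ dominates the squared norm of a projection of $\eta$ of rank $2^r-1$. By (iv), $\PP(\sum_{B_r}\xi_j^2<1/t)\le(C/t)^{(2^r-1)/2}$. Summing over $r\ge5$ gives the bound for $\zeta$.

For a unit vector $e$, $\langle e,\xi^2\rangle$ is a quadratic form in $\eta$ whose matrix $A^\top\operatorname{diag}(e)A$ has Frobenius norm at most one. Its variance is therefore at most $2+C\sum_i(\sum_je_jA_{ji}^2)^2$, where $i$ runs over the errors only, since the normals have no fourth cumulant. Summing over an orthonormal basis of the range of $P$ gives at most $2k+C\sum_{i,j}A_{ji}^4\le2k+C$. Also $\|\E w\|^2\le\sum_jj^{-2}$. This proves the bound on $\E\|Pw\|^2$, and (iii) gives the higher moments. Finally, the gradient of $\|Pw\|$ in $\eta$ has norm at most $2\max_j|\xi_j|$, so (ii) bounds the variance.
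\end{proof}

Let $\mathcal H$ be the set of functions $h$ that are analytic in $\re z>0$, real on $(0,\infty)$, and satisfy
\begin{equation*}
|h(re^{\mathrm{i}\theta})|\le\{1+r+1/(nr)\}^2/\cos^2\theta .
\end{equation*}

\begin{lemma}\label{lem:width}
Let $1\le m\le n$, $|t|\le L$ and $\gamma=1+1/L$. There is a subspace of $\R^m$ of dimension at most
\begin{equation*}
2+\frac{\gamma}{2\pi^2}(\log m-2t+C\log L)_+^2
\end{equation*}
that is within distance $e^{t}$ of $(h(z_j))_{j\le m}$ for every $h\in\mathcal H$.
\end{lemma}

\begin{proof}
Put $b(z)=\{1+z+1/(nz)\}^2$. In the sector $|\theta|<\pi/(2\gamma)$ we have $\cos\theta\ge1/(L+1)$ and $|b(z)|\ge b(r)\cos^2\theta$, so that $|h/b|\le(L+1)^4$. Also $b(z_j)\le16$. For distinct nodes $a_0,\dots,a_k>0$, the Blaschke product of the sector is
\begin{equation*}
B(z)=\prod_{i=0}^k\frac{z^\gamma-a_i^\gamma}{z^\gamma+a_i^\gamma}.
\end{equation*}
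Consider the real Banach space of bounded analytic functions $G$ on the sector that are real on $(0,\infty)$. On the subspace of those that vanish at the nodes, evaluation at $z_j$ has norm at most $|B(z_j)|$, because division by $B$ preserves the supremum norm. Extend this functional to the whole space without increasing its norm. The extension differs from evaluation at $z_j$ by a linear combination of the evaluations at the nodes. Hence there are real $b_{ij}$ with $|G(z_j)-\sum_ib_{ij}G(a_i)|\le|B(z_j)|\sup|G|$ for all $G$. Taking $G=h/b$, the span of the $k+1$ vectors $(b(z_j)b_{ij})_{j\le m}$ approximates $h$ with an error of at most $16(L+1)^4|B(z_j)|$ in coordinate $j$.

We now choose $a_i=e^{x_i}/n$, where
\begin{equation*}
x_0=2t-C_1\log L,\qquad x_i=x_0+\pi\sqrt{2i/\gamma},
\end{equation*}
and $k$ is the first index with $x_k\ge\log m+3\log L$. This gives the stated dimension. Each cell $[x_{i-1},x_i]$ has mass one under the density $\varrho(y)=\gamma(y-x_0)_+/\pi^2$.

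Let $x=\log(nz_j)\le\log m+1$. We may assume that $x$ is not one of the $x_i$. For a cell that does not contain $x$, the integral of $K(\gamma(x-y))\varrho(y)$ over the cell is at most the value of $K(\gamma(x-\cdot))$ at the endpoint nearest to $x$. Different cells give different endpoints. A cell that contains $x$ contributes at most $C\log L$, because it has mass one and $\varrho\le CL$ on it. The range $y>x_k$ contributes at most $C$. Since $K$ is even and $(y-x_0)_+\ge y-x_0$,
\begin{equation*}
-\log|B(z_j)|=\sum_iK(\gamma(x-x_i))\ge\int K(\gamma(x-y))\varrho(y)\dd y-C\log L\ge\frac{x-x_0}2-C\log L,
\end{equation*}
where $C$ does not depend on $C_1$ once $n$ is large. The error in coordinate $j$ is thus at most $e^tL^{C-C_1/2}j^{-1/2}$. Summing the squares and taking $C_1$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $\varphi=f/\hat f$, $u=\varphi-1$, $M=\max(1,\varphi_1,\dots,\varphi_n)$ and $N=-\langle w,u\rangle$.

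\medskip\noindent\emph{Step 1: Two first-order conditions.}
By Lemma \ref{lem:convex}, we may move $1/\hat f$ toward $1/f$, and we may move $\hat f$ toward $f$. Neither move increases $cl$. The two one-sided derivatives give $\sum_j(1-\varphi_j)(\xi_j^2-1/\varphi_j)\ge0$ and $\sum_j(\varphi_j-1)(1-\varphi_j\xi_j^2)\ge0$. Rearranging,
\begin{equation}\label{eq:foc}
J(\hat f,f)=\sum_j\frac{u_j^2}{\varphi_j}\le N,\qquad\sum_ju_j^2\xi_j^2\le N .
\end{equation}
It remains to bound $N$. The first inequality implies $\|u\|^2\le MN$. Each $j\le n$ is within a factor $64$ of all the indices in some block $B_r$. If $M\ge2\cdot64^2$, then \eqref{eq:lip} gives $u\ge cM$ on an entire block, and the second inequality gives $cM^2\le\zeta N$. In every case,
\begin{equation}\label{eq:M}
M\le C(1+\sqrt{\zeta N}).
\end{equation}

\noindent\emph{Step 2: Linear approximation.}
As a function of $z$, $\varphi$ satisfies $\varphi(r)\le CM\{1+r+1/(nr)\}^2$ for all $r>0$, by \eqref{eq:lip}. Hence $u/(CM)\in\mathcal H$ by \eqref{eq:sector}. Let $m=\lfloor L^{10}\rfloor$. Lemma \ref{lem:width} supplies three nonrandom subspaces of $\R^n$.
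\begin{itemize}
\item $V_0$ is the space for $(m,t=-8\log L)$, padded with zeros. Its dimension is at most $C(\log L)^2$.
\item $V_1$ is the space for $(n,t=-8\log L)$, with the first $m$ coordinates set to zero. Its dimension is at most $L^2/(2\pi^2)+CL\log L$.
\item $V_2$ is the sum of $V_0$, $V_1$ and the space for $(n,t=-L)$. Its dimension is at most $CL^2$.
\end{itemize}
The spaces $V_0$ and $V_1$ are orthogonal. The vector $u$ is within $CML^{-8}$ of $V_0\oplus V_1$ and within $CM/n$ of $V_2$. Let $P_k$ be the projection on $V_k$, $W_k=\|P_kw\|$ and $\Xi=1+W_2^2+\|w\|^2/n$. By Lemma \ref{lem:noise}, $\E\,\Xi^p\le C_pL^{2p}$.

\medskip\noindent\emph{Step 3: A preliminary bound.}
Projecting on $V_2$,
\begin{equation*}
N\le W_2\|u\|+CM\|w\|/n\le\sqrt{\Xi MN}+CM\Xi ,
\end{equation*}
so $N\le CM\Xi$. Together with \eqref{eq:M}, this yields
\begin{equation}\label{eq:crude}
M\le C\zeta\Xi,\qquad N\le C\zeta\Xi^2,\qquad\E N^2\le CL^8 .
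\end{equation}
Let $\mathcal E=\{\zeta\le L^{1/2},\ \Xi\le L^3,\ W_0\le L^{1/8}\}$. Lemma \ref{lem:noise} and Markov's inequality give $\PP(\mathcal E^c)\le CL^{-7}$. By the Cauchy-Schwarz inequality, $\E(N1_{\mathcal E^c})\le CL^{1/2}$.

\medskip\noindent\emph{Step 4: The sharp bound.}
On $\mathcal E$, \eqref{eq:crude} gives $M\le L^4$ and $N\le L^7$. Take $j>m$ and put $\delta=\min(1,|\log\varphi_j|)$. By \eqref{eq:lip}, $|\log\varphi_l|\ge\delta/2$ for $(1-\delta/8)j\le l\le j$. Hence $j\delta^3/32\le D(\hat f,f)\le L^7$ and $\delta\le C/L$. It follows from \eqref{eq:foc} that $\sum_{j>m}u_j^2\le(1+C/L)N$.

Now split $u$ by the projections $P_0$, $P_1$, $P_2-P_0-P_1$ and $I-P_2$:
\begin{equation*}
N\le W_0\sqrt{MN}+(1+C/L)W_1\sqrt N+CM(W_2L^{-8}+\|w\|/n).
\end{equation*}
The last term is at most one on $\mathcal E$, so $\sqrt N\le W_0\sqrt M+(1+C/L)W_1+1$. By \eqref{eq:M},
\begin{equation*}
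W_0\sqrt M\le CL^{1/8}(1+L^{1/8}N^{1/4})\le L^{-1/4}\sqrt N+CL^{3/4}.
\end{equation*}
We conclude that
\begin{equation*}
\sqrt N\le(1+CL^{-1/4})W_1+CL^{3/4}\quad\text{on }\mathcal E .
\end{equation*}
By Lemma \ref{lem:noise}, $(\E W_1^2)^{1/2}\le L/\pi+C\log L$, which proves the bound on the expectation. Since $\var W_1\le CL$, Chebyshev's inequality gives $\PP(W_1>L/\pi+L^{3/4})\le CL^{-1/2}$, which proves the second claim.
\end{proof}

\subsection{The lower bound and the error at each scale}

\begin{lemma}\label{lem:band}
Let $f,g\in\F$ and $h=\log(f/g)$. For all $\omega\in(0,\pi]$,
\begin{equation*}
|h(\omega)|+\frac{\omega|h'(\omega)|}{L}\le C\,\frac{\sqrt L\,(\|h\|+L)}{\sqrt{n\omega}} .
\end{equation*}
\end{lemma}

\begin{proof}
We have $\re\sin(\omega/2)>0$ in the strip $0<\re\omega<2\pi$. By \eqref{eq:sector}, $h$ is analytic there with $|\operatorname{Im}h|<\pi$, and $h(2\pi-\omega)=h(\omega)$. The strip contains the open disc with center and radius $\omega\in(0,\pi]$. Carath\'eodory's coefficient inequality therefore gives
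\begin{equation}\label{eq:taylor}
\omega^k|h^{(k)}(\omega)|/k!\le2\pi,\qquad k\ge1 .
\end{equation}
So the Taylor polynomial of degree $\lceil L\rceil$ at $\omega$ is within $C/n$ of $h$ on $[3\omega/4,5\omega/4]$. Let $S$ be the larger of one and $\sup_{0<\omega\le\pi}\sqrt{n\omega}\,|h(\omega)|$. Bernstein's inequality for the derivative of a polynomial at the midpoint of an interval yields
\begin{equation}\label{eq:deriv}
\omega|h'(\omega)|\le CLS/\sqrt{n\omega},\qquad0<\omega\le\pi .
\end{equation}

It remains to bound $S$ when $S>1$. By \eqref{eq:lip}, the supremum is attained at some $\omega_*$. By \eqref{eq:deriv}, $|h|\ge S/(2\sqrt{n\omega_*})$ on $[(1-c/L)\omega_*,\omega_*]$. If $n\omega_*\ge C_2L$ for a large constant $C_2$, this interval contains at least $cn\omega_*/L$ of the $\omega_j$, and so $\|h\|^2\ge cS^2/L$. Otherwise, \eqref{eq:lip} gives $S\le\sqrt{n\omega_*}\,(\|h\|+2|\log(\omega_*/\omega_1)|)\le C\sqrt L(\|h\|+L)$.
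\end{proof}

We next construct a submodel with about as many well-identified parameters as \eqref{eq:dim}. For $t\ge6\log L$, let $\mathcal A(t)$ be the list of nodes $a_i=e^{x_i}/n$ with
\begin{equation*}
x_i=2t+\pi\sqrt{2i},\qquad1\le i\le d(t)=\big\lfloor(L-\log L-2t)_+^2/(2\pi^2)\big\rfloor .
\end{equation*}
All these nodes are at most $1/L$. Let $\mathcal A$ be a concatenation of such lists, of total length at most $L^3$. For $u\in\R^{\mathcal A}$, define
\begin{equation*}
\Phi_u(z)=\sum_{a\in\mathcal A}\frac{u_a\,az}{a^2+z^2},\qquad F_0(z)=L^3z+\sum_{a\in\mathcal A}\frac{az^2}{a^2+z^2},\qquad h_u(z)=\frac{z\Phi_u(z)}{F_0(z)} .
\end{equation*}
For $z>0$, we have $L^3\le F_0(z)/z\le2L^3$ and $|h_u(z)|\le\|u\|_\infty/2$. Since $z=(2/\pi)\int_0^\infty z^2(a^2+z^2)^{-1}\dd a$, the function $F_0(1+h_u)$ is of the form \eqref{eq:F} whenever $\|u\|_\infty\le1$.

\begin{lemma}\label{lem:sub}
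If $u$ is supported on one list $\mathcal A(t)$, then $\|h_u\|\ge e^tL^{-4}\|u\|_\infty$.
\end{lemma}

\begin{proof}
Assume that $\|u\|_\infty=1$, with the maximum attained at $a_i$. The function
\begin{equation*}
\Psi(z)=\sqrt{nz}\,\Phi_u(z)\prod_{k=1}^{d(t)}\frac{z-\mathrm{i}a_k}{z+\mathrm{i}a_k}
\end{equation*}
is analytic in the upper half-plane, and bounded and continuous on its closure. The product has modulus one on the real line, and $\Phi_u$ is odd. Lemma \ref{lem:band}, applied to $\log(1+h_u)$, shows that $|\Psi|\le S:=CL^{7/2}(\|h_u\|+L)$ on $[-1,1]$. On the rest of the line, $|\Psi|\le\sqrt n\sum_ka_k\le\sqrt nS$. That part has harmonic measure $(2/\pi)\arctan a_i\le1/L$ at $\mathrm{i}a_i$. Subharmonicity of $\log|\Psi|$ gives
\begin{equation*}
\sqrt e\,S\ge|\Psi(\mathrm{i}a_i)|=\frac14\exp\Big(\frac{x_i}2-\sum_{k\ne i}K(x_i-x_k)\Big).
\end{equation*}
The cells between consecutive $x_k$ have mass one under the density $(y-2t)_+/\pi^2$. Bound each term of the sum by the average over the cell next to $x_k$ on the side of $x_i$. Then
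\begin{equation*}
\sum_{k\ne i}K(x_i-x_k)\le\frac1{\pi^2}\int K(x_i-y)(y-2t)_+\dd y\le\frac{x_i-2t}2+C .
\end{equation*}
Hence $S\ge ce^t$. As $e^t\ge L^6$, the claim follows.
\end{proof}

From now on, $p_f$ denotes the density of $(c_j)$ under $P_f$, and $\bar p_f$ the density of independent $N(0,f(\omega_j))$ variables. By Lemma \ref{lem:cov},
\begin{equation}\label{eq:dom}
p_f/\bar p_f=(\det\Gamma)^{-1/2}\exp\{-\xi^\top(\Gamma^{-1}-I)\xi/2\}\le n^C .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We may assume $\epsilon<1$. Take $\mathcal A=\mathcal A(30\log L)$. By Lemma \ref{lem:sub}, the vectors $h=h_u$ form a subspace $V$ of $\R^n$ of dimension $d=L^2/(2\pi^2)-O(L\log L)$, on which
\begin{equation}\label{eq:flat}
\|h\|_\infty\le\|u\|_\infty\le L^{-26}\|h\| .
\end{equation}
Let $P$ be the projection on $V$, let $V_R$ be the centered ball of radius $R$ in $V$, and put $R=L^5$. For $h\in V_{2R}$, the function $f_h=f_0(1+h)$ is in $\F$, where $f_0$ corresponds to $F_0$. With $y_j=c_j^2/f_0(\omega_j)-1$, a Taylor expansion gives
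\begin{equation}\label{eq:lan}
\log\frac{\bar p_{f_h}}{\bar p_{f_0}}=\frac12\sum_j\Big(\frac{(1+y_j)h_j}{1+h_j}-\log(1+h_j)\Big)=\frac14\|Py\|^2-\frac14\|h-Py\|^2+\mathcal R(h),
\end{equation}
where $|\mathcal R(h)|\le|\langle y,h^2\rangle|+C(1+\|y\|_\infty)\|h\|_\infty\|h\|^2$. Define the event
\begin{equation*}
\Omega=\Big\{\|Py\|\le R+L^2,\ \sup_{V_{2R}}|\mathcal R|\le1\Big\}.
\end{equation*}

We claim that $P_{f_h}(\Omega)\to1$ uniformly in $h\in V_R$. Under $P_{f_h}$ we have $y=h+(1+h)w$. Lemma \ref{lem:noise}, applied to projections of rank one, gives $\E\|Py-h\|^2\le Cd$ and $\E\langle y,e\rangle^2\le CR^2\|e\|^2$ for every vector $e$. It also gives $\E\|y\|_\infty\le CL$. For an orthonormal basis $(e^k)$ of $V$, \eqref{eq:flat} implies $\|e^ke^l\|\le L^{-26}$. Therefore
\begin{equation*}
\E\sup_{V_{2R}}|\mathcal R|\le4R^2\Big(\sum_{k,l}\E\langle y,e^ke^l\rangle^2\Big)^{1/2}+CR^3L^{-25}\le CL^{-9},
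\end{equation*}
and the claim follows from Markov's inequality.

Fix an estimator $\tilde f$ and put $r^2=(1-\epsilon)L^2/\pi^2$. Let $H$ be the data-dependent set of $h\in V_R$ with $D(\tilde f,f_h)\le r^2$. Since $\|\log(1+h)-h\|\le1$ on $V_R$, the set $H$ lies in a ball of $V$ of radius $r+1$. The normal law on $V$ with mean $Py$ and covariance $2I$ gives such a ball a mass of at most
\begin{equation*}
\PP(2\chi_d^2\le(r+1)^2)\le\exp(-c_\epsilon L^2),
\end{equation*}
by Anderson's inequality and the Chernoff bound. Let $R'=R(1+1/d)\ge R+L^3$. On $\Omega$, the same law gives $V_{R'}$ a mass of at least $1/2$. Hence, by \eqref{eq:dom} and \eqref{eq:lan},
\begin{equation*}
\int_Hp_{f_h}\dd h\le2e^2n^Ce^{-c_\epsilon L^2}\int_{V_{R'}}\bar p_{f_h}\dd h\quad\text{on }\Omega .
\end{equation*}
Integrate over the data in $\Omega$ and use $\operatorname{vol}(V_{R'})\le e\operatorname{vol}(V_R)$:
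\begin{equation*}
\frac1{\operatorname{vol}(V_R)}\int_{V_R}P_{f_h}\big(D(\tilde f,f_h)\le r^2\big)\dd h\le2e^3n^Ce^{-c_\epsilon L^2}+\sup_{h\in V_R}P_{f_h}(\Omega^c).
\end{equation*}
The right-hand side tends to zero and does not depend on $\tilde f$. The statement about the minimax risk now follows from $D\le J$ and Theorem \ref{th:upper}, whose proof covers every $P_f$ with $f\in\F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:band}]
By Theorem \ref{th:upper}, $\|\log(\hat f/f)\|\le L$ with the stated probability. Apply Lemma \ref{lem:band}.
\end{proof}

\subsection{Forecasting and the two exponents}

\begin{proof}[Proof of Theorem \ref{th:regret}]
The expected sum is the Kullback-Leibler divergence of $p_f$ from $q$, which the sine transform leaves unchanged. Put $k_*=\lceil\sqrt L\rceil$, $\ell=L/(2k_*)$ and $t_k=k\ell$. Both bounds are Riemann sums for
\begin{equation*}
\int_0^{L/2}\frac{(L-2t)^2}{2\pi^2}\dd t=\frac{L^3}{12\pi^2}.
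\end{equation*}

\noindent\emph{Upper bound.} For $f\in\F_n$, we have $|\log F(r)|\le3L+2|\log r|$. By \eqref{eq:sector}, $(\log F)/(CL)\in\mathcal H$. Let $\mathcal S\subset\R^n$ be the set of vectors $\log f$ with $f\in\F_n$, and put $\delta_k=C_3Le^{t_k}$ for a large constant $C_3$. The diameter of $\mathcal S$ is at most $\delta_{k_*}$. By Lemma \ref{lem:width}, $\mathcal S$ lies within $\delta_k/4$ of a subspace of dimension at most
\begin{equation*}
m_k=2+\gamma(L-2t_k+C\log L)^2/(2\pi^2),\qquad-1\le k<k_* .
\end{equation*}
A subset of $\mathcal S$ of diameter at most $\delta_{k+1}$ can therefore be split into at most $(Ce^\ell)^{m_k}$ pieces of diameter at most $\delta_k$: project it on the subspace and cover the image with balls of radius $\delta_k/4$. Iterating down to $k=-1$ splits $\mathcal S$ into $\mathcal N$ pieces of diameter at most $\delta_{-1}\le1$, where
\begin{equation*}
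\log\mathcal N\le(\ell+C)\sum_{k=-1}^{k_*-1}m_k=(1+o(1))\frac{L^3}{12\pi^2}.
\end{equation*}
Choose one $g$ from each piece, and let $q$ be the average of the densities $\bar p_g$. If $f$ and $g$ share a piece and $\varphi=f/g$, then $\|\log\varphi\|\le1$, and Lemma \ref{lem:cov} gives
\begin{equation*}
\E_f\log(\bar p_f/\bar p_g)=\frac12\sum_j\{(\varphi_j-1)\Gamma_{jj}-\log\varphi_j\}\le C .
\end{equation*}
Together with \eqref{eq:dom}, this shows that $\E_f\log(p_f/q)\le\log\mathcal N+CL$.

\medskip\noindent\emph{Lower bound.} Let $\mathcal A$ be the concatenation of $\mathcal A(t_1),\dots,\mathcal A(t_{k_*})$. Let $\nu_1,\nu_2,\dots$ be the singular values of the linear map $u\mapsto h_u$ between Euclidean spaces. On a single list, $\|u\|_\infty\ge\|u\|/L$. By Lemma \ref{lem:sub} and the Courant-Fischer theorem, at least $d(t_k)$ singular values are no smaller than $e^{t_k}L^{-5}\ge10Le^{t_{k-1}}$.

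The image of the unit ball is an ellipsoid with semi-axes $\nu_i$. Comparing volumes in the span of the semi-axes longer than $10L$, it contains a $10L$-separated set whose size $\mathcal N'$ satisfies
\begin{equation*}
\log\mathcal N'\ge\sum_i\Big(\log\frac{\nu_i}{10L}\Big)_+\ge\ell\sum_{k=2}^{k_*}d(t_k)=(1-o(1))\frac{L^3}{12\pi^2}.
\end{equation*}
The corresponding functions $f_0(1+h_u)$ are in $\F_n$. Since $|h_u|\le1/2$, their logarithms are more than $2L$ apart. By Theorem \ref{th:upper}, the one nearest to $\hat f$ is the true one with probability tending to one, uniformly. Under the uniform prior, Fano's inequality then shows that the mutual information between $f$ and the data is at least $(1-o(1))\log\mathcal N'$. For any $q$, the prior average of $\E_f\log(p_f/q)$ is at least this mutual information.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
At the two frequencies, $n\omega$ equals $T\Delta^{-1/3}\ge n^{1/3}$ and $T^{2/3}$, respectively. By Theorem \ref{th:band}, it suffices to prove the limits with $s$ in place of $\hat s$. Define
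\begin{equation*}
\psi(\lambda)=\int\frac{\lambda^2}{\kappa^2+\lambda^2}\Pi(\dd\kappa)=\int_0^\infty\Pi([0,\lambda x])\frac{2x}{(1+x^2)^2}\dd x .
\end{equation*}
Since $v'(h)=\int e^{-\kappa h}\Pi(\dd\kappa)$, we can apply the monotone density theorem and Karamata's Tauberian theorem \citep[Section 1.7]{BGT89}. They show that $\Pi([0,\cdot])$ is regularly varying, at infinity with index $-2\alpha$ in part 1, and at zero with index $1+\beta$ under long memory. Both indices lie in $[0,2)$. By Potter's bounds and dominated convergence, $\psi$ inherits them. Here, as $\lambda\to0$, the range $x>c/\lambda$ contributes only $O(\lambda^2)$. If the ACF is integrable, then $\psi(\lambda)/\lambda^2\to\int\kappa^{-2}\Pi(\dd\kappa)<\infty$, so the index at zero is $2$. Write $\iota$ for the relevant index.

Fix $\epsilon\in(0,1)$ and split the integrals defining $f$ and $\psi$ at $\kappa=\epsilon/\Delta$. As $\Delta\to0$ and $\lambda\Delta\to0$, \eqref{eq:f} gives
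\begin{equation*}
f(\lambda\Delta)/\Delta=\{1+O(\epsilon^2)+o(1)\}\psi(\lambda)+O_\epsilon(\lambda^2\Delta).
\end{equation*}
Since $\psi(\lambda)\ge\psi(1)\min(1,\lambda^2)$, the last term is $o(\psi(\lambda))$ when $\lambda$ is a fixed multiple of $\Delta^{-1/3}$ or $T^{-1/3}$. Hence $f(x\omega)/f(\omega)\to x^\iota$ for every $x>0$, where $\omega=\Delta^{2/3}$ or $\omega=\Delta T^{-1/3}$. By \eqref{eq:taylor} with $g=1$, the second derivative of $\log f$ with respect to $\log\omega$ is bounded by an absolute constant. The difference quotients therefore approximate $s$ uniformly, and $s(\omega)\to\iota$.
\end{proof}

\end{document}
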